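# High-Order Approximation Almost Everywhere by Linear Means of Half-Hyperbolic Tangent-Activated Complex-Valued Neural Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Theta_n$ be the normalized neural network (NN) operators on $[a,b]$ activated by the half-hyperbolic tangent with fixed parameters $\alpha,\gamma>0$. For $f\in C^2$, Anastassiou and Karateke bounded the error by a multiple of $n^{-2\lambda}\omega_1(f''+f,n^{-\lambda})$, $0<\lambda<1$, plus a rapidly decreasing term, at points where $f'(x)=f''(x)=0$. We construct linear means $\Lambda_n$ of the operators $\Theta_m$, $m\le n$, with weights independent of $f,x,\alpha,\gamma$. For these means, such a bound holds with $\lambda=1$ and with no condition on $f'(x),f''(x)$, at every interior point outside a set of Hausdorff dimension zero. The same means serve all orders of smoothness. If $f$ has smoothness $s>1$, $a<x<b$, and $f'(x)\ne0$, their error at $x$ is $O(n^{-s})$ if and only if $x$ is rational or $\inf_{q\ge1}e^{2\pi^2q/\gamma}\operatorname{dist}(qx,\mathbb Z)^{s-1}>0$. We also give $L^p$ estimates. For combinations with bounded weights over a fixed number of blocks of length $K\le\sqrt n$, starting at $n,2n,\dots$, we show that the least measure of the exceptional set has exact order $\min\{1,(\ln n)^2/K\}$.

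**Keywords:** parametrized half-hyperbolic tangent function; complex-valued neural network operators; trigonometric and hyperbolic Taylor formulae; summation methods; saturation; Diophantine approximation

**MSC:** 41A25; 41A30; 41A40; 40C05; 11J83

## 1. Motivation

NN operators turn the samples of a function into a network without any training. Their quantitative study goes back to Anastassiou [2]. For sigmoidal activations on a compact interval, it was continued by Costarelli and Spigler [3], among others. These operators are simple, but they converge slowly, even for very smooth functions.

Anastassiou and Karateke [1] studied the operators $\Theta_n$ of Definition 1 below. Their main result [1, Theorem 5] concerns $f\in C^2([a,b],\mathbb C)$, $0<\lambda<1$, and $n^{1-\lambda}>2$. It gives the rate $n^{-\lambda}$ in general. If $f'(x)=f''(x)=0$, it gives

$$
|\Theta_n(f,x)-f(x)|\le C\left[\frac{\omega_1(f''+f,n^{-\lambda})}{n^{2\lambda}}+\|f''+f\|_\infty e^{-\gamma n^{1-\lambda}}\right],\tag{1}
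$$

which is $O(n^{-3\lambda})$ for Lipschitz $f''$. At other points, the bound is obtained after subtracting two terms that contain $f'(x)$ and $f''(x)$. Theorems 6–9 of [1] are hyperbolic and fourth-order analogues.

For symmetric sigmoidal kernels, estimates at the scale $1/n$ and Voronovskaya formulae are known from the method of moments [4,5]. Coroianu and Costarelli [6] characterized Lipschitz classes by the order of approximation and stated a conjecture on saturation. Higher orders have been obtained from linear combinations of a fixed number of operators [5,7]. That device cancels moments which are asymptotically constant. The first moment of the present kernel oscillates, as in the approximate approximations of Maz'ya and Schmidt [8], and Proposition 5 shows that the device then fails. Recent constructions [9,10] reach optimal Sobolev rates with different networks. They let the ratio of slope to grid density tend to zero, place neurons outside the domain, and compute the coefficients by Fourier deconvolution.

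Here, the parameters and the networks of [1] are left unchanged, and we only take linear means of their outputs. The results are as follows.

- Theorem 1 replaces $\lambda<1$ by $\lambda=1$ in (1), deletes the exponential term, and allows any monic differential operator with constant coefficients. This preliminary step is an application of the method of moments.
- Theorems 2 and 3 are the main results. One regular summation method removes the condition $f'(x)=f''(x)=0$ at all interior points outside a set of dimension zero. For each $s>1$, we determine exactly the interior points at which this method has order $n^{-s}$ for all functions of smoothness $s$.
- Theorem 4 gives the order $n^{-1-1/p}$ in $L^p$ for sufficiently smooth $f$. No regular triangular method does better if $f\in C^2$ and $f'\neq0$ at some integer in $(a,b)$.
- Theorem 5 shows that $O((\ln n)^{2+\varepsilon})$ of the operators already give any prescribed order almost everywhere for sufficiently smooth $f$. The exponent $2$ is sharp for the block combinations with bounded weights considered there.

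Several ingredients are borrowed. Smooth weights are known to accelerate quasi-periodic averages [11], and averaging was combined with Richardson extrapolation in [12] to compute rotation numbers. The weight with infinitely many vanishing moments comes from Stein's extension operator [13]. To our knowledge, Theorems 2–5 are new.

Sections 2 and 3 treat the activation function and the density. Section 4 introduces the operators and their means. Section 5 contains the approximation theorems, and Section 6 closes the paper.

## 2. The Activation Function $\widehat h_\alpha$

Fix $\alpha,\gamma>0$ and put

$$
\mu:=\frac{\ln\alpha}{\gamma},\qquad \rho:=\frac{2\pi^2}{\gamma}.
$$

The activation function of [1] is

$$
\widehat h_\alpha(t):=\frac{1-\alpha e^{-\gamma t}}{1+\alpha e^{-\gamma t}}=\tanh\frac{\gamma(t-\mu)}2 .
$$

We write $\mathcal Fg(\xi)=\int_{\mathbb R}g(t)e^{-i\xi t}dt$ and $\mathbf e(t)=e^{2\pi it}$. The number in $(-\frac12,\frac12]$ congruent to $t$ modulo $1$ is denoted by $\langle t\rangle$.

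Positive constants $C,c$ may depend on $\alpha,\gamma,a,b$ and on fixed data such as $j,r,N,s,p,\mathcal L$. They never depend on $n$ or $m$. In asymptotic statements about a fixed function or a fixed point, they may also depend on that function or point.

**Proposition 1.** *For real $\xi$,*

$$
\mathcal F\big(\tfrac12\widehat h_\alpha'\big)(\xi)=e^{-i\mu\xi}\,\frac{\pi\xi/\gamma}{\sinh(\pi\xi/\gamma)}.
$$

**Proof.** With $v=e^{\gamma(t-\mu)}$, the left side becomes

$$
e^{-i\mu\xi}\int_0^\infty\frac{v^{-i\xi/\gamma}}{(1+v)^2}\,dv=e^{-i\mu\xi}\,\Gamma(1-i\xi/\gamma)\,\Gamma(1+i\xi/\gamma).
$$

Apply the reflection formula. □

## 3. The Density Function $A_\alpha$ and Its Moments

The density is

$$
A_\alpha(t):=\frac{\widehat h_\alpha(t+1)-\widehat h_\alpha(t-1)}4=\frac{\sinh\gamma}{2\big(\cosh(\gamma(t-\mu))+\cosh\gamma\big)}>0.
$$

The last expression shows that

$$
A_\alpha(t)+|A_\alpha'(t)|+|A_\alpha''(t)|\le Ce^{-\gamma|t|}.\tag{2}
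$$

For integers $j\ge0$, consider the $1$-periodic moments and their Fourier series,

$$
M_j(t):=\sum_{k\in\mathbb Z}(k-t)^jA_\alpha(t-k)=\sum_{q\in\mathbb Z}\widehat M_j(q)\,\mathbf e(qt).
$$

**Proposition 2.** *We have $M_0\equiv1$, $|\widehat M_j(q)|\le Ce^{-\rho|q|}$, and*

$$
M_1(t)=-\mu+\frac{2\pi}{\gamma}\sum_{q=1}^\infty\frac{\sin 2\pi q(t-\mu)}{\sinh\rho q}.\tag{3}
$$

*In particular, $|\widehat M_1(q)|\ge ce^{-\rho|q|}$ for $q\neq0$, and $M_1$ is holomorphic and bounded on $|\operatorname{Im}t|\le\pi/(2\gamma)$.*

**Proof.** The density is the convolution of $\frac12\widehat h_\alpha'$ with $\frac12\mathbf 1_{[-1,1]}$. By Proposition 1,

$$
\mathcal FA_\alpha(\xi)=\frac\pi\gamma\,e^{-i\mu\xi}\,\frac{\sin\xi}{\sinh(\pi\xi/\gamma)}.
$$

Periodization gives $\widehat M_j(q)=(-i)^j(\mathcal FA_\alpha)^{(j)}(2\pi q)$. Each derivative of $\mathcal FA_\alpha$ is $O(e^{-\pi|\xi|/\gamma})$, which proves the upper bound. For $j=0$, all coefficients vanish except $\widehat M_0(0)=1$. For $j=1$,

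$$
\widehat M_1(0)=-\mu,\qquad \widehat M_1(q)=-\frac{i\pi\,\mathbf e(-q\mu)}{\gamma\sinh\rho q}\quad(q\ne0).
$$

This is (3), and the last two assertions follow from it. □

## 4. The $\mathbb C$-Valued NN Operators and Their Linear Means

Let $n_0:=\lceil2/(b-a)\rceil$ and $d(x):=\min\{x-a,b-x\}$. As usual, $\omega_r(f,h)$ is the $r$-th modulus of smoothness of $f$ in the uniform norm on $[a,b]$.

**Definition 1** ([1])**.** *For $f\in C([a,b],\mathbb C)$, $m\ge n_0$, and $x\in[a,b]$,*

$$
\Theta_m(f,x):=\frac{\sum_{k=\lceil ma\rceil}^{\lfloor mb\rfloor}f(k/m)A_\alpha(mx-k)}{\sum_{k=\lceil ma\rceil}^{\lfloor mb\rfloor}A_\alpha(mx-k)}.
$$

The value $\alpha=1$ is allowed throughout.

**Proposition 3.** *For each integer $j\ge0$, uniformly in $x\in[a,b]$,*

$$
\Theta_m(|\cdot-x|^j,x)\le Cm^{-j},\tag{4}
$$

$$
\Theta_m((\cdot-x)^j,x)=m^{-j}\Big(M_j(mx)+O\big(e^{-\gamma m d(x)/2}\big)\Big).\tag{5}
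$$

**Proof.** Some index of the sum satisfies $|mx-k|\le1$. Hence the denominator is at least $\min_{|t|\le1}A_\alpha(t)>0$, and (4) follows from (2).

The integers omitted from the sums satisfy $|mx-k|\ge md(x)$. By (2), their contribution to $M_j(mx)$ and to $M_0(mx)=1$ is $O(e^{-\gamma md(x)/2})$. This gives (5). □

The weights of our means come from the next lemma.

**Lemma 1.** *There is a real $\varphi\in C^\infty(\mathbb R)$, supported in $[0,1]$, such that*

$$
\int_0^1\varphi(u)\,du=1,\qquad\int_0^1u^{-j}\varphi(u)\,du=0\quad(j=1,2,\dots).
$$

**Proof.** By [13, Chapter VI, Section 3.2, Lemma 1], there is a real continuous $\psi$ on $[1,\infty)$, decreasing faster than every power, with $\int_1^\infty\psi=1$ and $\int_1^\infty v^j\psi(v)\,dv=0$ for all integers $j\ge1$. Take a real $\chi\in C_c^\infty(\frac12,1)$ with integral $1$, and set

$$
\varphi(u):=\int_1^\infty\psi(v)\,v\,\chi(uv)\,dv.
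$$

This function vanishes outside $(0,1)$ and is smooth by dominated convergence. By Fubini's theorem, for $j\ge0$,

$$
\int u^{-j}\varphi(u)\,du=\int v^j\psi(v)\,dv\int y^{-j}\chi(y)\,dy.\qquad\square
$$

Fix such a $\varphi$. Since it vanishes to infinite order at $0$, the functions $\varphi_j(u):=u^{-j}\varphi(u)$ are smooth and supported in $[0,1]$. Therefore

$$
\Phi_j(y):=\int_0^1\varphi_j(u)\,\mathbf e(uy)\,du
$$

is a Schwartz function, with $\Phi_0(0)=1$ and $\Phi_j(0)=0$ for $j\ge1$. For every $N$, Poisson summation gives, uniformly in $\theta\in\mathbb R$,

$$
\frac1n\sum_{m=n_0}^n\varphi_j\Big(\frac mn\Big)\mathbf e(m\theta)=\sum_{k\in\mathbb Z}\Phi_j(n(\theta-k))+O(n^{-N})=\Phi_j(n\langle\theta\rangle)+O(n^{-N}).\tag{6}
$$

The first error term accounts for the indices $1\le m<n_0$. In particular,

$$
Z_n:=\sum_{m=n_0}^n\varphi(m/n)=n\big(1+O(n^{-N})\big).
$$

Choose $n_1\ge n_0$ so that $Z_n\ge n/2$ for all $n\ge n_1$.

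**Definition 2.** *For $n\ge n_1$, the linear means of the NN operators are*

$$
\Lambda_n(f,x):=\sum_{m=n_0}^nc_{n,m}\,\Theta_m(f,x),\qquad c_{n,m}:=\frac{\varphi(m/n)}{Z_n}.
$$

The weights do not depend on $f,x,\alpha,\gamma$, and for every $N$,

$$
|c_{n,m}|\le\frac Cn\Big(\frac mn\Big)^N.\tag{7}
$$

We call a triangular matrix *regular* if its rows sum to $1$, its rows are bounded in $\ell^1$, and each column tends to $0$. Such a matrix preserves limits of sequences. By (7), $(c_{n,m})$ is regular.

For integers $N\ge1$, put $g_N(y):=\min\{|y|,|y|^{-N}\}$, with $g_N(0)=0$, and define

$$
R_N(n,x):=(1+nd(x))^{-N}+\sum_{q=1}^\infty e^{-\rho q}g_N(n\langle qx\rangle).\tag{8}
$$

Note that $cn^{-N}\le R_N(n,x)\le C$.

**Proposition 4.** *For $j,N\ge1$, uniformly in $x\in[a,b]$,*

$$
n^j\Lambda_n((\cdot-x)^j,x)=S_j(n,x)+O\big((1+nd(x))^{-N}\big),\tag{9}
$$

*where*

$$
S_j(n,x):=\sum_{q\ne0}\widehat M_j(q)\,\Phi_j(n\langle qx\rangle).
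$$

*Consequently, $|\Lambda_n((\cdot-x)^j,x)|\le Cn^{-j}R_N(n,x)$.*

**Proof.** Insert (5) into Definition 2. For $m\le n$ we have $(m/n)(1+md(x))^{-1}\le(1+nd(x))^{-1}$. Hence, by (7) with exponent $N+j$, the error terms of (5) contribute $O(n^{-j}(1+nd(x))^{-N})$.

In the main terms, expand $M_j$ in its absolutely convergent Fourier series and apply (6) with $\theta=qx$. The term $q=0$ disappears because $\Phi_j(0)=0$. This proves (9). The last assertion follows from $|\Phi_j|\le Cg_N$ and Proposition 2. □

The next lemma passes from moments to arbitrary continuous functions.

**Lemma 2.** *Let $r\ge1$, $n\ge n_0$, $f\in C([a,b],\mathbb C)$, and $x\in[a,b]$. There are numbers $p_1,\dots,p_{r-1}$, with $|p_j|\le Cn^j\omega_1(f,1/n)$, such that*

$$
\Big|\Lambda(f,x)-f(x)-\sum_{j=1}^{r-1}p_j\,\Lambda((\cdot-x)^j,x)\Big|\le CB\,\omega_r(f,1/n)\tag{10}
$$

*for every finite combination $\Lambda=\sum c_m\Theta_m$ with $\sum c_m=1$ and $\sum|c_m|(1+n/m)^r\le B$.*

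*If $f\in C^1$ and $r\ge2$, then $p_1\to f'(x)$ and $n^{1-j}p_j\to0$ for $j\ge2$, as $n\to\infty$.*

**Proof.** By the equivalence of $\omega_r$ with the $K$-functional [14, Chapter 6, Theorem 2.4], there is $g\in W^r_\infty[a,b]$ with

$$
\|f-g\|_\infty+n^{-r}\|g^{(r)}\|_\infty\le C\omega_r(f,1/n).
$$

Let $P(t)=\sum_{j=0}^{r-1}p_j(t-x)^j$ be the Taylor polynomial of $g$ at $x$. Then

$$
|f(t)-P(t)|\le C(1+n|t-x|)^r\omega_r(f,1/n),
$$

and (10) follows from (4).

Choose an interval in $[a,b]$ of length $1/n$ with endpoint $x$. On it, $|P-f(x)|\le C\omega_1(f,1/n)$. After rescaling, equivalence of norms on polynomials of degree less than $r$ gives the bounds for $p_j$.

If $f\in C^1$ and $r\ge2$, then $\omega_r(f,1/n)=o(1/n)$. Thus $P(t)-f(x)-f'(x)(t-x)=o(1/n)$ on that interval, and the same equivalence of norms gives the limits. □

## 5. Approximation Results

Let $\mathcal L$ be a monic differential operator of order $r\ge1$ with constant complex coefficients. For $f\in C^r([a,b],\mathbb C)$, let $T_xf$ be the solution $u$ of

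$$
\mathcal Lu\equiv(\mathcal Lf)(x),\qquad u^{(j)}(x)=f^{(j)}(x)\quad(0\le j<r).
$$

With $D=d/dt$, the trigonometric case is $\mathcal L=D^2+1$, where

$$
T_xf(t)=f(x)+f'(x)\sin(t-x)+2f''(x)\sin^2\frac{t-x}2.
$$

Theorems 6–9 of [1] concern $D^2-1$, $D^4-1$, $(D^2+\xi_1^2)(D^2+\xi_2^2)$, and $(D^2-\xi_1^2)(D^2-\xi_2^2)$. We treat all cases together, starting with a single operator $\Theta_n$.

**Theorem 1.** *Let $f\in C^r([a,b],\mathbb C)$, $n\ge n_0$, and $x\in[a,b]$. Then, with $C$ independent of $f$ and $x$,*

*(1)*
$$
|\Theta_n(f,x)-\Theta_n(T_xf,x)|\le Cn^{-r}\omega_1(\mathcal Lf,1/n);
$$

*(2) if $f'(x)=\dots=f^{(r)}(x)=0$, the same bound holds for $|\Theta_n(f,x)-f(x)|$.*

**Proof.** Let $k$ solve $\mathcal Lk=0$ with $k^{(j)}(0)=0$ for $j<r-1$ and $k^{(r-1)}(0)=1$. Then $|k(v)|\le C|v|^{r-1}$ for $|v|\le b-a$. Variation of constants gives

$$
f(t)-T_xf(t)=\int_x^tk(t-v)\big[\mathcal Lf(v)-\mathcal Lf(x)\big]dv.
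$$

The modulus of the integral is at most $C|t-x|^r(1+n|t-x|)\,\omega_1(\mathcal Lf,1/n)$, so (4) proves part (1). Under the hypothesis of part (2), $T_xf$ is the constant $f(x)$. □

Taking $\mathcal L=D$ and using (5), we obtain, for $f\in C^1$,

$$
m\big(\Theta_m(f,x)-f(x)\big)=f'(x)M_1(mx)+o(1),\tag{11}
$$

uniformly on compact subsets of $(a,b)$. As a result, the condition $f'(x)=0$ cannot be dropped for $\Theta_n$, nor for any fixed extrapolation formula.

**Proposition 5.** *Let $k_1<\dots<k_J$ be positive integers, and let $\kappa_1,\dots,\kappa_J$ be nonzero numbers with sum $1$. If $f\in C^1([a,b],\mathbb C)$, $x\in(a,b)$ is irrational, and $f'(x)\ne0$, then*

$$
\limsup_{n\to\infty}\ n\Big|\sum_{l=1}^J\kappa_l\Theta_{k_ln}(f,x)-f(x)\Big|>0.
$$

**Proof.** By (11), the expression equals $|f'(x)P(nx)|+o(1)$, where $P(t)=\sum_l\kappa_lM_1(k_lt)/k_l$. The Fourier coefficient of $P$ at $k_1$ is $\kappa_1\widehat M_1(1)/k_1\ne0$. The sequence $nx$ is dense modulo $1$, so the claim follows. □

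For the means $\Lambda_n$, the derivative terms acquire the factor $R_N$.

**Theorem 2.** *Let $r,N\ge1$, $n\ge n_1$, and $x\in[a,b]$. Then, with $C$ independent of $f$ and $x$,*

*(1) for $f\in C^r([a,b],\mathbb C)$,*

$$
|\Lambda_n(f,x)-f(x)|\le C\left[\frac{\omega_1(\mathcal Lf,1/n)}{n^r}+\frac{R_N(n,x)}n\sum_{j=1}^r|f^{(j)}(x)|\right];
$$

*(2) for $f\in C([a,b],\mathbb C)$,*

$$
|\Lambda_n(f,x)-f(x)|\le C\big[\omega_r(f,1/n)+R_N(n,x)\,\omega_1(f,1/n)\big].
$$

**Proof.** (1) Put $u=T_xf$. For $m\le n$ we have $\omega_1(\mathcal Lf,1/m)\le2(n/m)\,\omega_1(\mathcal Lf,1/n)$. Theorem 1 and (7) therefore give

$$
|\Lambda_n(f-u,x)|\le Cn^{-r}\omega_1(\mathcal Lf,1/n).
$$

The definition of $u$ implies $u^{(r)}(x)=f^{(r)}(x)$. Hence $u'$ solves $\mathcal Lu'=0$ with initial data $f'(x),\dots,f^{(r)}(x)$, and so

$$
\|u^{(j)}\|_\infty\le C\sum_{l=1}^r|f^{(l)}(x)|,\qquad1\le j\le N+1.
$$

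Expand $u$ at $x$ by the ordinary Taylor formula of degree $N$. By Proposition 4, (4), and (7),

$$
|\Lambda_n(u,x)-f(x)|\le C\Big(\sum_{j=1}^Nn^{-j}R_N(n,x)+n^{-N-1}\Big)\sum_{l=1}^r|f^{(l)}(x)|.
$$

Since $n^{-N}\le CR_N(n,x)$, part (1) follows.

(2) By (7), Lemma 2 applies to $\Lambda_n$ with $B\le C$. Combine it with Proposition 4. □

We now determine where the second terms are negligible. For $s>1$, let $\mathcal H^s$ be the class of $f\in C^1([a,b],\mathbb C)$ such that $\omega_r(f,h)=O(h^s)$ for some integer $r\ge s$. These are the functions *of smoothness $s$*. The class contains every $f\in C^k$ whose $k$-th derivative is Hölder continuous with exponent $s-k\in(0,1]$. Put

$$
\mathcal G_s:=\mathbb Q\cup\Big\{x\in\mathbb R:\ \inf_{q\ge1}e^{\rho q}|\langle qx\rangle|^{s-1}>0\Big\}.
$$

**Theorem 3.** *Let $s>1$, $f\in\mathcal H^s$, and $x\in(a,b)$.*

*(1) If $x\in\mathcal G_s$, then $R_N(n,x)=O(n^{1-s})$ for $N\ge s+1$, and*

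$$
\Lambda_n(f,x)-f(x)=O(n^{-s}).
$$

*(2) If $x\notin\mathcal G_s$ and $f'(x)\ne0$, then*

$$
\limsup_{n\to\infty}n^s|\Lambda_n(f,x)-f(x)|=\infty.
$$

**Proof.** Fix $N\ge s+1$ and let $Q:=\lceil(s/\rho)\ln n\rceil$. Call $q\in\{1,\dots,Q\}$ *resonant* if $|\langle qx\rangle|<1/(2Q)$.

In (8) and in $S_j$, the indices with $|q|>Q$ contribute $O(n^{-s})$. The other indices for which $|q|$ is not resonant contribute $O((Q/n)^N)=O(n^{-s})$. Since $d(x)>0$, the boundary term is also $O(n^{-s})$.

Suppose that $q,q'$ are resonant, and let $u,u'$ be the integers nearest to $qx,q'x$. Then

$$
|uq'-u'q|\le q'|\langle qx\rangle|+q|\langle q'x\rangle|<1,
$$

so $u/q=u'/q'$. Let $q_0$ be the denominator of this common fraction in lowest terms. Every resonant index then has the form

$$
q=lq_0,\qquad\langle qx\rangle=l\langle q_0x\rangle,\qquad l\in\mathbb N.\tag{12}
$$

(1) If $x$ is rational, the nonzero values of $|\langle qx\rangle|$ are bounded away from $0$. Since $g_N(0)=0$, we get $R_N(n,x)=O(n^{-N})$.

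If $x\in\mathcal G_s$ is irrational, use (12) and $g_N(y)\le|y|^{1-s}$. The resonant indices, if there are any, contribute to (8) at most

$$
\sum_{l\ge1}e^{-\rho lq_0}\big(n|\langle q_0x\rangle|\big)^{1-s}\le\frac{Cn^{1-s}}{e^{\rho q_0}|\langle q_0x\rangle|^{s-1}}=O(n^{1-s}).
$$

This proves the bound for $R_N$. Since $\omega_1(f,1/n)=O(1/n)$, Theorem 2(2) gives the error estimate.

(2) Define

$$
I(y,\vartheta):=\int_0^1\varphi_1(u)\sin(2\pi yu+\vartheta)\,du.
$$

For fixed $\vartheta$, the function $2iI(\cdot,\vartheta)$ is a Fourier integral of the nonzero, compactly supported function $e^{i\vartheta}\varphi_1(u)-e^{-i\vartheta}\varphi_1(-u)$. It is therefore entire and not identically zero. By continuity and periodicity in $\vartheta$,

$$
c_0:=\min_\vartheta\max_{1\le y\le2}|I(y,\vartheta)|>0.\tag{13}
$$

Since $x\notin\mathcal G_s$, there is a sequence of fractions $u/q$ such that $\varepsilon:=qx-u$ satisfies $e^{\rho q}|\varepsilon|^{s-1}\to0$. Reducing a fraction can only decrease this quantity, so we take the fractions in lowest terms. As $x$ is irrational, $\varepsilon\neq0$ and $q\to\infty$.

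For each fraction, put $\vartheta=-2\pi q\mu\operatorname{sgn}\varepsilon$. By (13), choose $y\in[1,2]$ with $|I(y,\vartheta)|\ge c_0$, and let $n:=\lceil y/|\varepsilon|\rceil$. Along this sequence,

$$
n|\varepsilon|-y\to0,\qquad n^{s-1}e^{-\rho q}\to\infty.\tag{14}
$$

Hence $q$ is eventually resonant for this $n$, and $q_0=q$ in (12). It follows that

$$
S_j(n,x)=\widehat M_j(q)\Phi_j(n\varepsilon)+\widehat M_j(-q)\Phi_j(-n\varepsilon)+O(e^{-2\rho q}+n^{-s}).
$$

In particular, $S_j(n,x)=O(e^{-\rho q})$ for each $j$. By (3) and (14), eventually

$$
|S_1(n,x)|=\frac{2\pi\,|I(n|\varepsilon|,\vartheta)|}{\gamma\sinh\rho q}+o(e^{-\rho q})\ge ce^{-\rho q}.
$$

Now Lemma 2, including its last assertion, and (9) give

$$
n\big(\Lambda_n(f,x)-f(x)\big)=f'(x)S_1(n,x)+o(e^{-\rho q})+O(n^{1-s}).
$$

Multiply by $n^{s-1}$ and use (14). □

For irrational $x$, set

$$
\beta(x):=\limsup_{q\to\infty}\frac1q\ln\frac1{|\langle qx\rangle|},
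$$

and set $\beta(x):=0$ for rational $x$. Every $x$ with $\beta(x)>0$ is a Liouville number, so these points form a set of Hausdorff dimension zero. Moreover, $x\in\mathcal G_s$ if $(s-1)\beta(x)<\rho$, and $x\notin\mathcal G_s$ if $(s-1)\beta(x)>\rho$. Theorems 2 and 3 thus give the announced form of (1).

**Corollary 1.** *Let $x\in(a,b)$.*

*(1) If $\beta(x)=0$, then for every $N$, every $f\in C^2([a,b],\mathbb C)$, and every $n\ge n_1$,*

$$
|\Lambda_n(f,x)-f(x)|\le C\,\frac{\omega_1(f''+f,1/n)}{n^2}+C_{x,N}\,\frac{|f'(x)|+|f''(x)|}{n^N}.
$$

*The constants do not depend on $f$. The corresponding bound holds for every $\mathcal L$.*

*(2) If $f\in C^\infty([a,b],\mathbb C)$ and $f'(x)\ne0$, then*

$$
\sup\{s:\ \Lambda_n(f,x)-f(x)=O(n^{-s})\}=1+\frac{2\pi^2}{\gamma\,\beta(x)},
$$

*with the conventions $1/0=\infty$ and $1/\infty=0$.*

Next, we measure the error over the whole interval.

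**Theorem 4.** *Let $0<p\le\infty$.*

*(1) If $f\in\mathcal H^s$ with $s>1$ and $s\ge1+1/p$, then $\|\Lambda_nf-f\|_{L^p[a,b]}=O(n^{-1-1/p})$.*

*(2) Let $f\in C^2([a,b],\mathbb C)$, and suppose that $f'(x_0)\ne0$ at some integer $x_0\in(a,b)$. Then every regular triangular complex matrix $(\tilde c_{n,m})$ satisfies*

$$
\liminf_{n\to\infty}\ n^{1+1/p}\Big\|\sum_{m=n_0}^n\tilde c_{n,m}\Theta_mf-f\Big\|_{L^p[a,b]}>0.
$$

**Proof.** (1) By Theorem 2(2), it suffices to show that $\|R_N(n,\cdot)\|_p\le Cn^{-1/p}$ for some $N$. This is clear for $p=\infty$. Otherwise, take $Np>1$. The $p$-th power of the boundary term has integral $O(1/n)$. For every $q\ge1$,

$$
\int_a^bg_N(n\langle qx\rangle)^p\,dx\le\lceil b-a\rceil\int_{-1/2}^{1/2}g_N(n\theta)^p\,d\theta\le\frac Cn.
$$

Sum over $q$ with the weights in (8), using Minkowski's inequality for $p\ge1$ and subadditivity of $t^p$ for $p<1$.

(2) Put $F_m:=\Theta_mf-f$. We first show that

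$$
\|F_m^{(j)}\|_\infty\le Cm^{j-1},\qquad j=0,1,2.\tag{15}
$$

For $j=0$, use (4). For $j=1,2$, write $\Theta_m(f,x)=\sum_kf(k/m)\,w_k(x)$. By (2) and the lower bound for the denominator, $|w_k^{(j)}(x)|\le Cm^je^{-\gamma|mx-k|}$. Since $\sum_kw_k^{(j)}=0$,

$$
(\Theta_mf)^{(j)}(x)=\sum_k\big(f(k/m)-f(x)\big)w_k^{(j)}(x)=O(m^{j-1}).
$$

This proves (15).

Consider the linear functional

$$
U(F):=F'(x_0)-\frac i\pi\int_0^{d(x_0)}\frac{2F(x_0)-F(x_0+t)-F(x_0-t)}{t^2}\,dt.
$$

Since $mx_0$ is an integer, (11) shows that $mF_m(x_0+t/m)\to f'(x_0)M_1(t)$ locally uniformly in $t$. By (15), these rescaled functions and their first two derivatives are uniformly bounded. Their first derivatives therefore converge too, and the rescaled integrand in $U(F_m)$ is dominated by $C\min\{1,t^{-2}\}$. Using (3) and $\int_0^\infty t^{-2}(1-\cos2\pi qt)\,dt=\pi^2q$, we find

$$
\lim_{m\to\infty}U(F_m)=\frac{4\pi^2f'(x_0)}\gamma\sum_{q\ge1}\frac{q\,\mathbf e(q\mu)}{\sinh\rho q}=\frac{8\pi^2f'(x_0)}\gamma\sum_{l\ge0}\frac{\zeta_l}{(1-\zeta_l)^2},
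$$

where $\zeta_l:=e^{-(2l+1)\rho}\,\mathbf e(\mu)$.

The last sum is not zero. If $\mathbf e(\mu)$ is real, all its terms have the same sign. Otherwise, their imaginary parts have the same sign, because

$$
\operatorname{Im}\frac\zeta{(1-\zeta)^2}=\frac{(1-|\zeta|^2)\operatorname{Im}\zeta}{|1-\zeta|^4}.
$$

Let $E_n:=\sum_m\tilde c_{n,m}F_m$. By regularity, $|U(E_n)|\ge c$ for large $n$. By (15), $\|E_n'\|_\infty\le C$ and $\|E_n''\|_\infty\le Cn$. For $0<h\le d(x_0)$, estimate $E_n'(x_0)$ by a difference quotient of step $h$, and split the integral at $h$. This gives

$$
c\le|U(E_n)|\le C\big(h^{-1}\|E_n\|_\infty+nh\big).
$$

Taking $h$ to be a small constant multiple of $1/n$, we get $\|E_n\|_\infty\ge c/n$. Since $E_n'$ is bounded, $|E_n|\ge c/(2n)$ on an interval of length at least $c'/n$. The bound in $L^p$ follows. □

The mean $\Lambda_n$ involves about $n$ networks. Our last theorem shows that far fewer suffice. Its lower bound uses a classical two-constants estimate.

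**Lemma 3.** *For each $\eta>0$ there is $\tau=\tau(\eta)\in(0,1)$ with the following property. Let $g$ be holomorphic near the strip $|\operatorname{Im}t|\le\eta$, with $|g|\le M$ on the strip. If $|g|\le\varepsilon\le M$ on a subset of $[0,1]$ of measure at least $\frac12$, then $|g|\le\varepsilon^\tau M^{1-\tau}$ on $[0,1]$.*

**Proof.** The function $\ln(|g|/M)$ is subharmonic and nonpositive, and the Poisson kernel of a strip is positive and continuous. The Poisson inequality in $0<\operatorname{Im}t<\eta$ therefore bounds this function by $\tau_1\ln(\varepsilon/M)$ on $[0,1]+i\eta/2$, with $\tau_1=\tau_1(\eta)>0$. A second application, in $|\operatorname{Im}t|<\eta/2$, gives the claim. □

Fix an integer $r\ge2$. For an integer $K$ with $1\le K\le\sqrt n$, a *block combination* is an operator

$$
\Lambda=\sum_{l=1}^r\sum_{k=0}^Kb_{l,k}\,\Theta_{nl+k},\qquad b_{l,k}\in\mathbb C,\qquad\sum_{l,k}b_{l,k}=1.
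$$

Its *total weight* is $\sum_{l,k}|b_{l,k}|$. We write $|X|$ for the Lebesgue measure of a set $X$.

**Theorem 5.** *Let $r\ge2$. The following hold for all sufficiently large $n$ and all integers $1\le K\le\sqrt n$, with constants independent of $K$.*

*(1) There are a block combination $\Lambda$, with total weight bounded in terms of $r$ alone, and a set $X_{n,K}\subset[a,b]$ with $|X_{n,K}|\le C(\ln n)^2/K$, such that*

$$
|\Lambda(f,x)-f(x)|\le C\big[\omega_r(f,1/n)+n^{-r}\omega_1(f,1/n)\big]
$$

*for all $f\in C([a,b],\mathbb C)$ and all $x\in[a,b]\setminus X_{n,K}$. If $K=\lceil(\ln n)^{2+\varepsilon}\rceil$ with $\varepsilon>0$, almost every $x$ belongs to only finitely many of the sets $X_{n,K}$.*

*(2) Fix $s>1$ and $B\ge1$; the constant $c$ and the threshold for $n$ may depend on them. Let $f_0(x)=x$. Every block combination $\Lambda$ of total weight at most $B$ satisfies*

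$$
\big|\{x\in[a,b]:\ |\Lambda(f_0,x)-x|>n^{-s}\}\big|\ge c\min\Big\{1,\frac{(\ln n)^2}K\Big\}.
$$

**Proof.** (1) Solve the Vandermonde system $\sum_{l=1}^r\kappa_l=1$, $\sum_{l=1}^r\kappa_ll^{-j}=0$ for $1\le j<r$. Put

$$
\nu:=\lceil r\ln n\rceil,\qquad H:=1+\Big\lfloor\frac K{r\nu}\Big\rfloor,\qquad Q:=\Big\lceil\frac r\rho\ln n\Big\rceil.
$$

Let $Y$ be the sum of $\nu$ independent random variables, each uniform on $\{0,\dots,H-1\}$. Since $rY\le K$, the deterministic operator

$$
\Lambda:=\sum_{l=1}^r\kappa_l\,\mathbb E\,\Theta_{l(n+Y)}
$$

is a block combination of total weight $\sum|\kappa_l|$.

For $z=e^{-v}\mathbf e(\theta)$ with $v\ge0$, we have $|1-z|\ge2|\langle\theta\rangle|$. Hence, for $\theta\notin\mathbb Z$,

$$
|\mathbb Ez^Y|=\Big|\frac{1-z^H}{H(1-z)}\Big|^\nu\le\big(H|\langle\theta\rangle|\big)^{-\nu}.
$$

The identity $(n+Y)^{-j}=\frac1{(j-1)!}\int_0^\infty v^{j-1}e^{-v(n+Y)}dv$ then gives

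$$
\big|\mathbb E\big[(n+Y)^{-j}\mathbf e(\theta Y)\big]\big|\le n^{-j}\big(H|\langle\theta\rangle|\big)^{-\nu},\qquad j\ge1.\tag{16}
$$

Let $X_{n,K}$ consist of the $x\in[a,b]$ for which $d(x)<2r\ln n/(\gamma n)$, or $|\langle kx\rangle|<3/H$ for some $1\le k\le rQ$. Its measure is at most

$$
C\Big(\frac{\ln n}n+\frac QH\Big)\le C\,\frac{(\ln n)^2}K.
$$

For $x\notin X_{n,K}$ and $1\le j<r$, (5) gives

$$
\Lambda((\cdot-x)^j,x)=\sum_{q\in\mathbb Z}\widehat M_j(q)\sum_{l=1}^r\frac{\kappa_l}{l^j}\,\mathbb E\,\frac{\mathbf e(ql(n+Y)x)}{(n+Y)^j}+O(n^{-j-r}).
$$

The term $q=0$ vanishes by the choice of the $\kappa_l$. By (16), the terms with $1\le|q|\le Q$ contribute $O(n^{-j}3^{-\nu})$. The remaining terms contribute $O(n^{-j}e^{-\rho Q})$. Thus the moment is $O(n^{-j-r})$, and Lemma 2 gives the error estimate.

By the Borel–Cantelli lemma, almost every $x$ satisfies $|\langle kx\rangle|\ge c_xk^{-1-\varepsilon/2}$ for all $k\ge1$. If $K=\lceil(\ln n)^{2+\varepsilon}\rceil$, then $H\ge c(\ln n)^{1+\varepsilon}$, while $rQ\le C\ln n$. Every such $x\in(a,b)$ therefore lies outside $X_{n,K}$ for large $n$.

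(2) Put $w_{l,k}:=nb_{l,k}/(nl+k)$, so that $\sum|w_{l,k}|\le B$, and define

$$
W_l(\theta):=\sum_{k=0}^Kw_{l,k}\,\mathbf e(k\theta),\qquad G(t,x):=\sum_{l,k}w_{l,k}\,M_1(lt+kx).
$$

By (5), whenever $d(x)\ge(b-a)/4$,

$$
n\big(\Lambda(f_0,x)-x\big)=G(nx,x)+O(e^{-cn}).\tag{17}
$$

Also, $\sum_llW_l(0)=1+O(K/n)$. We can therefore fix $l_*$ with $|W_{l_*}(0)|\ge1/(2r^2)$, and we write $W:=W_{l_*}$.

*Step 1: a small error forces many values of $W$ to be small.* A *cell* is an interval $[x_1,x_1+1/n]$, with $nx_1\in\mathbb Z$, on which $d\ge(b-a)/4$. Call it *good* if the error is at most $n^{-s}$ on at least half of it.

By Proposition 2, the function $t\mapsto G(nx_1+t,x_1+t/n)$ is holomorphic and bounded by $C$ for $|\operatorname{Im}t|\le\pi/(2\gamma(r+1))$. For a good cell, (17) and Lemma 3 bound it by $Cn^{-\tau(s-1)}$ on $[0,1]$. Moreover, $G$ is $1$-periodic in $t$, and $|\partial_xG|\le CK\le C\sqrt n$. With $\sigma:=\min\{\tau(s-1),\frac12\}$, we conclude that

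$$
|G(t,x)|\le Cn^{-\sigma}\quad\text{for all real }t\text{ and all }x\text{ in a good cell}.\tag{18}
$$

Now let $Q:=\sigma\ln n/(2\rho)$. Call an integer $q$ *admissible* if $Q/2\le q\le Q$ and $q\equiv1\pmod{r!}$. For such $q$, every $l\le r$ that divides $l_*q$ also divides $l_*$. The Fourier coefficient of $G(\cdot,x)$ at $l_*q$ is therefore

$$
\sum_{l\mid l_*}\widehat M_1(l_*q/l)\,W_l(l_*qx/l)=\widehat M_1(q)W(qx)+O(e^{-2\rho q}).
$$

By (18) and Proposition 2, for admissible $q$ and $x$ in a good cell,

$$
|W(qx)|\le C\big(n^{-\sigma}e^{\rho q}+e^{-\rho q}\big)\le Cn^{-\sigma/4}\le n^{-\sigma/5}.\tag{19}
$$

*Step 2: $W$ is often large near $0$.* Let $\delta:=\min\{c_1(\ln n)/K,\ 1/(4Q)\}$ and

$$
S:=\{\theta\in[0,\delta]:\ |W(\theta)|>n^{-\sigma/5}\}.
$$

On $|\operatorname{Im}t|\le1$ we have $|W(\delta t)|\le Bn^{2\pi c_1}$. If $|S|\le\delta/2$, Lemma 3 gives

$$
|W(0)|\le Bn^{2\pi c_1-\tau(1)\sigma/5}.
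$$

For a sufficiently small fixed $c_1>0$ and large $n$, this contradicts the choice of $l_*$. Hence $|S|>\delta/2$.

*Step 3: counting.* Let $I$ be the middle third of $[a,b]$. Consider the integer pairs $(u,q)$ with $q$ admissible and $u/q\in I$. Their number is $c_2Q^2+O(Q)$, where $c_2=3|I|/(8\,r!)$. For $2\le k\le Q$, at most $c_2Q^2/k^2+O(Q/k)$ of them have both entries divisible by $k$. Since $\sum_{k\ge2}k^{-2}<1$, at least $cQ^2$ of the pairs are coprime.

The corresponding fractions are at least $Q^{-2}$ apart, and $\delta/q\le1/(2Q^2)$. Thus the sets $(u+S)/q$ are disjoint, and their union has measure at least $cQ\delta$. For large $n$, this union is covered by cells. By (19) and the periodicity of $W$, it meets no good cell.

The error exceeds $n^{-s}$ on at least half of every cell that is not good. The exceptional set therefore has measure at least

$$
\tfrac12cQ\delta\ge c'\min\{1,(\ln n)^2/K\}.\qquad\square
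$$

**Remark 1.** Let $1<s\le r$. By Theorem 5, block combinations of bounded total weight can achieve the order $n^{-s}$ for all $f\in C^r$, outside sets whose measure tends to zero, if and only if $K/(\ln n)^2\to\infty$. With $K=\lceil(\ln n)^{2+\varepsilon}\rceil$, the order $n^{-r}$ holds almost everywhere for $f\in C^r$, using $O(n(\ln n)^{2+\varepsilon})$ samples and neurons.

## 6. Conclusions

At an irrational interior point where $f'\ne0$, the error of $\Theta_n$ is not $o(1/n)$, however smooth $f$ is. Nevertheless, one fixed summation of the same outputs attains the full order of smoothness at every interior point outside a set of dimension zero. In particular, the trigonometric and hyperbolic estimates of [1] hold there for the means, with $\lambda=1$ and without vanishing derivatives, up to a term that decreases faster than every power of $n$. The exceptional points of this summation are described exactly by a Diophantine condition with the constant $2\pi^2/\gamma$.

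These improvements are pointwise and in $L^p$. Under the hypotheses of Theorem 4(2), no regular triangular method improves the uniform order $1/n$. The lower bound of Theorem 5 concerns block combinations, and we do not know whether a sparser choice of indices can use fewer operators.
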